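# TREATMENT PROXIES CAN REPLACE THE BANDWIDTH: MINIMAX REGRET OF PROXIMAL DOSE RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Individualized dose rules are usually learned by kernel smoothing, which leads to regret slower than $n^{-1/2}$. In this paper, we show that a rule that varies with a treatment-inducing proxy needs no bandwidth, because the noise in the proxy randomizes it. We determine the minimax regret as a function of the slope $b$ of the optimal rule in that proxy. For a Lipschitz dose response and an $\alpha$-smooth optimal rule with $k$ other inputs, the regret improves from $n^{-\alpha/(3\alpha+k)}$ at $b=0$ to $n^{-\min\{1/2,\,2\alpha/(2\alpha+k+3)\}}$ at fixed $b>0$. One learner attains the whole transition without knowing $b$, and in latent class models it does so with an estimated bridge and no auxiliary proxy. The bounds match up to constants, except for one logarithm when $2\alpha=k+3$.

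## 1 INTRODUCTION

Learning an individualized dose rule (IDR) is harder than choosing between two treatments, since almost no observed dose equals the recommended one. The standard remedy counts the observations that fall in a window around the recommendation (Chen et al., 2016; Kallus & Zhou, 2018). The regret bound of Chen et al. approaches $n^{-1/4}$. Ai et al. (2024) obtain $n^{-s/(2s+1)}$ for classes of finite VC dimension and a dose response of smoothness $s$. Root-$n$ regret is available when the response has a known parametric form in the dose (Demirer et al., 2019).

Proximal causal inference handles an unmeasured confounder $U$ through an outcome-inducing proxy $W$ and a treatment-inducing proxy $Z$ (Miao et al., 2018; Cui et al., 2024). Anonymous (2026) brings the window method to this setting for two classes, the rules $d_1(X,W)$ and the rules $d_2(X,W,Z)$. In that analysis, reading $Z$ requires an auxiliary proxy and adds a dimension to a regret bound that is at best $n^{-1/6}$.

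We ask whether an optimal dose that depends on $Z$ is in fact harder to learn. It turns out to be polynomially easier. Given $(U,X)$, the proxy $Z$ is independent of the potential outcomes, so a deterministic rule that varies with $Z$ acts as a randomized rule within each latent stratum.

Our contributions are the following.

1. We represent the value of such a rule by an exact outcome weight that has finite variance and no bandwidth.
2. We give an adaptive learner and a matching lower bound for each slope $b$. At a fixed positive slope, the regret is of order $n^{-1/2}$ when $\alpha>(k+3)/2$ and polynomially slower when $\alpha<(k+3)/2$.
3. We show that estimating the bridge does not change the rate in latent class models, and that the gain disappears if $Z$ is an ordinary covariate.

The closest result we know is due to Sengupta & Imai (2026). They evaluate one fixed deterministic rule at rate $n^{-1/2}$ when its dose has a bounded density, there is no unmeasured confounding, and the response is linear in finitely many known covariate features. Here the rule is learned, the confounder is hidden, and the response may depend arbitrarily on $(X,W,U)$.

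Several ingredients are borrowed. Schott (2026) introduced extended bridge functions to identify interventional laws that retain both proxies, and we claim no novelty for identification itself. Jacobian weights are familiar from modified treatment policies (Haneuse & Rotnitzky, 2013), and marginalized weights from off-policy evaluation (Saito & Joachims, 2022). Our selection step is penalized welfare maximization (Mbakop & Tabord-Meehan, 2021; Ai et al., 2024).

Section 2 fixes notation, and Section 3 derives the weight. Section 4 describes the learner, Section 5 states the guarantees, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 PRELIMINARIES

We observe $n\ge3$ i.i.d. copies of $(A,Y,X,W,Z,Z^*)$. The dose $A$, the potential outcomes $Y(a)$ and the proxy $Z$ lie in $[0,1]$, and $S=(X,W)\in[0,1]^k$ with $k\ge1$. The variable $Z^*$ holds any further treatment proxies and may be absent.

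An IDR is a measurable map $d:[0,1]^{k+1}\to[0,1]$, with value $V(d)=\mathbb E[Y(d(S,Z))]$. We write $d^*$ for a maximizer of $V$ over all IDRs.

Fix $\alpha\ge2$ and $L\ge1$. Let $\mathcal H$ be the set of IDRs with values in $[1/4,3/4]$ and Hölder norm $\|d\|_{C^\alpha}\le L$. For integer $\alpha$, the derivatives of order $\alpha-1$ are required to be Lipschitz. For $0\le b\le1/2$, put
$$\mathcal H_b=\{d\in\mathcal H:\ b\le\partial_zd\le Lb\}.$$
Thus $\mathcal H_0$ consists of rules $d_1(X,W)$. Decreasing rules are handled by replacing $Z$ with $1-Z$.

To interpret $b$, suppose that $U$ is binary and the mean response is $c(s,u)-\{a-\vartheta(s,u)\}^2$. Then
$$\partial_zd^*=\{\vartheta(s,1)-\vartheta(s,0)\}\,\partial_z\mathbb P(U=1\mid s,z).$$
The slope is the product of latent effect modification and proxy strength.

Constants $C,c$ depend only on $\alpha,k,L$ and on the quantities $L',J,\lambda$ introduced below. They never depend on $n$ or $b$. An $\epsilon$-net is a maximal subset whose pairwise sup-distances exceed $\epsilon$.

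## 3 CONTINUOUS DOSE FINDING WITHOUT A BANDWIDTH

### 3.1 BASIC ASSUMPTIONS

Let $m(a,s,u)=\mathbb E[Y(a)\mid S=s,U=u]$, and let $f(\cdot\mid\cdot)$ denote conditional densities of $Z$.

**Assumption 1** *(1) Consistency: $Y=Y(A)$.*

*(2) Positivity: $1/L\le p(a\mid U,X)\le L$.*

*(3) Latent unconfoundedness: $(Z,Z^*,A)\perp\!\!\!\perp(Y(\cdot),W)\mid(U,X)$.*

*(4) Regularity: $m(\cdot,s,u)$ and $f(\cdot\mid u,x)$ are $L$-Lipschitz, and $f(0\mid u,x)=f(1\mid u,x)=0$.*

**Assumption 2** *(Completeness): For all $a,x$ and bounded $g$, $\mathbb E[g(U)\mid W,A=a,X=x]=0$ almost surely implies $g(U)=0$ almost surely.*

Call a function $r(t)=r(t;Z,Z^*,A,X)$ *$L'$-admissible* if it is $L'$-Lipschitz in $t\in[0,1]$ and $r(0)=r(1)=0$.

**Assumption 3** *(Extended treatment bridge): For some $L'$, there is an $L'$-admissible $r$ such that, for every $t$,*
$$\mathbb E[r(t)\mid W,A,X]=\frac{f(t\mid W,X)}{p(A\mid W,X)}.$$

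Integrating over $t$ gives the usual treatment bridge equation. Section 4.1 constructs $r$ for a discrete confounder.

The confounder may also be continuous. Suppose that $Z^*$ equals $U$ plus standard Laplace noise independent of all other variables, and put $\varphi(u)=f(t\mid u,X)/p(A\mid u,X)$. Then $r(t)=\varphi(Z^*)-\varphi''(Z^*)$ is a bridge, provided $\varphi,\varphi',\varphi''$ are bounded and uniformly Lipschitz in $t$.

### 3.2 OUTCOME WEIGHTS FOR RULES THAT READ THE TREATMENT PROXY

For a rule with $\partial_zd>0$, let $\zeta_d(a,s)$ be the proxy level at which the rule recommends dose $a$. Set $\zeta_d=0$ below the range of $d(s,\cdot)$ and $\zeta_d=1$ above it. Define
$$\omega_d=\frac{r(\zeta_d(A,S))}{\partial_zd(S,\zeta_d(A,S))}. \tag{1}$$
This weight vanishes when $A$ is outside the range of $d(S,\cdot)$. For nearly flat rules we also use, for $0<\sigma\le1$,
$$\omega_{d,\sigma}=\frac4\sigma\int_0^1r(t)\,\mathbb I\{|A-d(S,t)|\le\sigma/8\}\,dt. \tag{2}$$
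Let $\xi$ be uniform on $[-1/8,1/8]$ and independent of everything else.

**Theorem 1** *Let Assumptions 1–3 hold. If $d$ is continuously differentiable in $z$ with $\partial_zd\ge b>0$, then*
$$V(d)=\mathbb E[Y\omega_d],\qquad \mathbb E[\omega_d^2]\le C/b.$$
*For every IDR with values in $[1/4,3/4]$, we have $\mathbb E_\xi V(d+\sigma\xi)=\mathbb E[Y\omega_{d,\sigma}]$.*

The window method asks whether a subject received the dose recommended for their own $Z$. The weight (1) instead uses every subject whose dose would have been recommended at *some* level of $Z$.

## 4 ALGORITHM

Define the approximation error, the estimation error and the resulting rate by
$$\mathrm{app}_b(\epsilon)=\frac{\epsilon^2}{\epsilon\vee b},\qquad \mathrm{est}_b(\epsilon)=\frac{\epsilon}{\sqrt{n\,\epsilon^{k/\alpha}(\epsilon\vee b\epsilon^{1/\alpha})^3}},$$
$$R_n(b)=\max_{0<\epsilon\le1}\min\{\mathrm{app}_b(\epsilon),\mathrm{est}_b(\epsilon)\}.$$
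Let $\epsilon_b$ be the unique solution of $\mathrm{app}_b=\mathrm{est}_b$ (Lemma 1). Put
$$\sigma_b=b^{\frac\alpha{\alpha-1}},\qquad \sigma_-=n^{-\frac\alpha{3\alpha+k}},\qquad \sigma_+=n^{-\frac\alpha{5\alpha+k}},\qquad b_n=n^{-\frac{\alpha-1}{3\alpha+k+2}}.$$
The quantity $\sigma_b$ acts as the bandwidth that the proxy supplies to a rule of slope $b$. Finally, let $\Lambda_n=\log n$ if $2\alpha=k+3$, and $\Lambda_n=1$ otherwise.

### 4.1 ESTIMATION OF THE BRIDGE FUNCTION

The learner accepts any admissible estimate of $r$. In the following model an explicit one is available.

**Assumption 4** *(Latent classes): $X$ and $Z^*$ are absent, $U$ takes $J$ values, and $p(z,a\mid u)$ is $L$-Lipschitz in $a$. There are known maps $g,\psi$ with values in $[-1,1]^J$ such that*
$$M(a)=p(a)\,\mathbb E[g(W)\psi(Z)^\top\mid A=a]$$
*satisfies $\|M(a)^{-1}\|\le L$ for all $a$.*

With $\mu(t)=f(t)\,\mathbb E[g(W)\mid Z=t]$, a bridge is $r(t)=\psi(Z)^\top M(A)^{-1}\mu(t)$.

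Let $K$ be a smooth symmetric density supported in $[-1,1]$. Put $\eta=(\sigma_-/n)^{1/4}$ and $K_\eta=K(\cdot/\eta)/\eta$. On a second sample of size $n$, with empirical mean $\mathbb E'_n$, compute
$$\hat M(a)=\mathbb E'_n[g(W)\psi(Z)^\top K_\eta(a-A)],\qquad \tilde\mu(t)=\mathbb E'_n[g(W)K_\eta(t-Z)].$$
Set $\hat\mu(t)=\min\{1,t/\eta,(1-t)/\eta\}\,\tilde\mu(t)$ and
$$\hat r(t)=\psi(Z)^\top\hat M(A)^{-1}\hat\mu(t). \tag{3}$$
Take $\hat r=0$ if $A\notin[1/8,7/8]$ or $\hat M(A)$ is singular.

### 4.2 LEARNING THE INDIVIDUALIZED DOSE RULE

We use two kinds of finite families of candidates. Each family $\mathcal F$ has a scale $\sigma$ and a penalty $\tau_{\mathcal F}$.

**Unsmoothed families:** For each $\beta\in\{b_n,2b_n,4b_n,\dots\}$ with $\beta\le1/2$, take an $\epsilon_\beta$-net of $\{d\in\mathcal H:\beta\le\partial_zd\le2L\beta\}$. Its candidates use the weight (1). The scale is $\sigma=\sigma_\beta$, and $\tau_{\mathcal F}=\Lambda_nR_n(\beta)$.

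**Smoothed families:** For each $\sigma\in\{\sigma_-,2\sigma_-,4\sigma_-,\dots\}$ with $\sigma\le\sigma_+$, let $\mathcal G_\sigma$ be a $\sigma$-net of the slices $\{d(\cdot,t):d\in\mathcal H,\ t\in[0,1]\}$. Take a $\sigma$-net of $\mathcal H$, and replace every slice of every member by its nearest element of $\mathcal G_\sigma$, breaking ties in a fixed order. Each resulting rule $d$ gives the candidate $d+\sigma\xi$, with weight (2). The penalty is $\tau_{\mathcal F}=\mathrm{est}_0(\sigma)$.

For a candidate $\pi$, write $V(\pi)$ for its value averaged over $\xi$, and $\hat\omega_\pi$ for its weight computed from $\hat r$. Given a constant $\lambda$, the learner solves
$$\max_{\mathcal F}\ \max_{\pi\in\mathcal F}\ \big\{\mathbb E_n[Y\hat\omega_\pi]-\lambda\tau_{\mathcal F}\big\}. \tag{4}$$
If a smoothed candidate wins, one draw of $\xi$ is used for all individuals. The output $\hat d$ is therefore a deterministic IDR.

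## 5 THEORETICAL RESULTS

A Lipschitz response ordinarily turns a dose error $\epsilon$ into a loss of order $\epsilon$. When the optimal rule varies with $Z$, the loss is automatically quadratic.

**Theorem 2** *Let Assumption 1 hold, and let $d^*\in\mathcal H$ satisfy $\partial_zd^*\ge b$. Every IDR with $\|d-d^*\|_\infty\le\epsilon$ satisfies*
$$V(d^*)-V(d)\le3L^2\,\mathrm{app}_b(\epsilon).$$
*For $b=0$, no slope condition is needed.*

We measure the error of an estimated bridge by the part of its bias that the penalty does not absorb:
$$\Delta(\hat r)=\max_{\mathcal F}\max_{\pi\in\mathcal F}\Big(\big|\mathbb E[Y\hat\omega_\pi]-V(\pi)\big|-\lambda\tau_{\mathcal F}/2\Big)_+ .$$
Here $\hat r$ is held fixed. In particular, $\Delta(r)=0$ and $\Delta(\hat r)\le L\|\hat r-r\|_\infty$, where the supremum is restricted to doses in $[1/8,7/8]$.

**Theorem 3** *Let Assumptions 1–3 hold, let $\hat r$ be a fixed $L'$-admissible function, and let $\lambda\ge\lambda_0(\alpha,k,L,L')$. Whenever $d^*\in\mathcal H_b$,*
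$$\mathbb E[V(d^*)-V(\hat d)]\le C\Lambda_nR_n(b)+2\Delta(\hat r).$$
*For any $d^*\in\mathcal H$, monotone or not, the regret is also at most $CR_n(0)+2\Delta(\hat r)$.*

The next result removes the nuisance term.

**Theorem 4** *Assumptions 1 and 4 imply Assumptions 2 and 3. With the estimate (3) and $\lambda\ge\lambda_0(\alpha,k,L,J)$, both bounds of Theorem 3 hold without $\Delta(\hat r)$.*

These rates cannot be improved.

**Theorem 5** *Let $L$ exceed an absolute constant, and let $0\le b\le1/24$. Over the laws that satisfy Assumptions 1 and 4 with $J=2$ and $d^*\in\mathcal H_b$,*
$$\inf_{\hat d}\sup\ \mathbb E[V(d^*)-V(\hat d)]\ge cR_n(b).$$
*This holds even if $U$ is observed and the dose is randomized.*

The minimax regret is therefore $R_n(b)$, up to the factor $\Lambda_n$. Explicitly,
$$R_n(b)=\begin{cases} n^{-\frac{\alpha}{3\alpha+k}}, & b\le\sigma_-,\\[3pt] b^{-1}(b^2/n)^{\frac{2\alpha}{5\alpha+k}}, & \sigma_-\le b\le b_n,\\[3pt] \max\Big\{b^{-1}(nb)^{-\frac{2\alpha}{2\alpha+k+3}},\ n^{-\frac12}b^{-\frac{\alpha+k}{2\alpha-2}}\Big\}, & b\ge b_n.\end{cases} \tag{5}$$

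In the first regime the slope is too small to help. In the second it reduces the smoothing bias, and in the third it replaces smoothing altogether. The hardest instances in all of $\mathcal H$ already occur among optimal rules that ignore $Z$.

For example, with one input besides $Z$ and $\alpha=3$, the minimax regret is $n^{-3/10}$ at $b=0$ and $n^{-1/2}$ at a fixed positive slope. No margin condition is involved.

Monotonicity alone does not produce this gain.

**Proposition 1** *Fix $0<b\le1/24$ and take $L$ as in Theorem 5. Consider randomized trials with $(S,Z,A)$ uniform, $\mathbb E[Y(a)\mid S,Z]$ $L$-Lipschitz in $a$, and $d^*\in\mathcal H_b$, but with no proxy assumptions on $Z$. For large $n$, the minimax regret is at least $cn^{-\alpha/(3\alpha+k+1)}$.*

## 6 DISCUSSIONS

Our results have several limitations. First, Assumption 3 is stronger than the existence of an ordinary treatment bridge and differs from the auxiliary bridge of Anonymous (2026). We also use Hölder rather than Besov classes, and a scalar proxy whose density vanishes at its endpoints.

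Second, we remove the nuisance term only under Assumption 4. With continuous $U$ or $X$, bridge estimation may dominate the regret.

Third, for a nonmonotone optimal rule we prove only the rate $R_n(0)$, and we do not know whether the logarithm at $2\alpha=k+3$ is necessary.

Finally, (4) searches exponentially large nets. Our claims are statistical, and we report no experiments. An efficient algorithm for the weight (1) is a natural next step.

## A TECHNICAL PROOFS

### A.1 SUPPORTING LEMMAS

**Lemma 1** *Formula (5) holds. If $b\le b_n$, then $\sigma_-\le\epsilon_b\le\sigma_+$ and $R_n(b)=\mathrm{app}_b(\epsilon_b)=\mathrm{est}_0(\epsilon_b)$. If $b\ge b_n$, then*
$$\epsilon_b=(nb)^{-\frac\alpha{2\alpha+k+3}}\le\sigma_b,\qquad R_n(b)=\max\{\mathrm{est}_b(\epsilon_b),\mathrm{est}_0(\sigma_b)\}.$$

*Proof.* The ratio $\mathrm{app}_b/\mathrm{est}_b$ increases strictly from $0$ to $\sqrt n$ on $(0,1]$, and $\mathrm{app}_b$ is increasing. Hence $\epsilon_b$ is unique and $R_n(b)=\max_{\epsilon\ge\epsilon_b}\mathrm{est}_b(\epsilon)$.

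For $\epsilon\ge\sigma_b$, we have $\mathrm{est}_b(\epsilon)=\mathrm{est}_0(\epsilon)=(n\epsilon^{1+k/\alpha})^{-1/2}$, which is decreasing. For $\epsilon\le\sigma_b$,
$$\mathrm{est}_b(\epsilon)=(nb^3)^{-1/2}\epsilon^{1-\frac{k+3}{2\alpha}}, \tag{6}$$
which is monotone. In the three regimes of (5), solving for $\epsilon_b$ gives $\sigma_-$, $(b^2/n)^{\alpha/(5\alpha+k)}$ and $(nb)^{-\alpha/(2\alpha+k+3)}$. These satisfy $\epsilon_b\ge\sigma_b$ exactly when $b\le b_n$, and the claims follow. ∎

Consequently, every family has $\sigma_-\le\sigma\le1$ and $\tau_{\mathcal F}\ge\mathrm{est}_0(\sigma)$. The scales form two geometric sequences, so their sum is at most $C$. Taking $\epsilon=1$ shows that $R_n(b)\ge n^{-1/2}$.

**Lemma 2** *(a) (Theorem 2.7.1 in van der Vaart & Wellner (1996)). An $\epsilon$-net of a bounded subset of $C^\alpha([0,1]^l)$ has log-cardinality at most $C\epsilon^{-l/\alpha}$.*

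*(b) Let $\gamma\ge1$ and $\delta\le1$. If $\|h\|_{C^\gamma[0,1]}\le C$ and $\|h\|_\infty\le C\delta$, then $h$ is $C'\delta^{1-1/\gamma}$-Lipschitz.*

*Proof of (b).* The case $\gamma=1$ is immediate. Otherwise, on an interval of length $\delta^{1/\gamma}$ containing $t$, the Taylor polynomial of $h$ at $t$ is $O(\delta)$. Markov's inequality for polynomials then gives $h'(t)=O(\delta^{1-1/\gamma})$. ∎

**Lemma 3** *Let $\mathcal G$ be a finite class with $\log|\mathcal G|\le CH$, where $1\le H\le Cn\varrho$. Suppose that each $h\in\mathcal G$ satisfies $|h|\le CB$ and $\mathbb P(h\ne0)\le C\varrho$. With $v=B\sqrt{\varrho H/n}$,*
$$\mathbb E\Big(\max_{h\in\mathcal G}|(\mathbb E_n-\mathbb E)h|-C'v\Big)_+\le C've^{-H}.$$

*Proof.* Apply Bernstein's inequality and a union bound. For $x\ge0$, with probability at least $1-2e^{-H-x}$, the maximum is at most a constant times
$$B\Big\{\sqrt{\varrho(H+x)/n}+(H+x)/n\Big\}=O(v(1+x)).$$
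Integrate over $x$. ∎

**Lemma 4** *Let $T\in[0,1]$ have density at most $L$, and let $F$ be a random variable with $|F|\le1$. Put $\nu(I)=(\mathbb E'_n-\mathbb E)[F\,\mathbb I\{T\in I\}]$, and let $N(\sigma)$ be the supremum of $|\nu(I)|$ over intervals of length at most $\sigma$.*

*(a) For $1/n\le\sigma\le1$ and $\gamma\ge2$, $\ \mathbb EN(\sigma)^\gamma\le C_\gamma\sigma^{-1}(\sigma/n)^{\gamma/2}$.*

*(b) For smooth $h$, $\ |\int h\,d\nu|\le N(\sigma)(\|h\|_1/\sigma+2\|h'\|_1)$.*

*(c) If $\varphi$ is Lipschitz and $h$ has compact support and total variation $\mathrm{TV}(h)$, then $|\int(K_\eta*\varphi-\varphi)h|\le\eta^2\,\mathrm{Lip}(\varphi)\,\mathrm{TV}(h)$.*

*Proof.* Partition the line into cells of length $\sigma$.

(a) Within one cell, symmetrize and sort the observations by $T$. By the Doob and Khintchine inequalities, the $\gamma$th moment of the supremum over subintervals is at most $C_\gamma n^{-\gamma}\mathbb E[n_0^{\gamma/2}]$, where $n_0$ is the cell count. This count is binomial with mean at most $Ln\sigma$, so the bound is $C_\gamma(\sigma/n)^{\gamma/2}$. Each interval meets at most two cells, and $O(1/\sigma)$ cells meet $[0,1]$.

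(b) Integration by parts on a cell $I$ bounds $|\int_Ih\,d\nu|$ by $N(\sigma)(\sup_I|h|+\int_I|h'|)$. Use $\sup_I|h|\le\sigma^{-1}\int_I|h|+\int_I|h'|$ and sum over cells.

(c) By the symmetry of $K$, the integral equals
$$-\tfrac12\iint K_\eta(y)\{\varphi(x+y)-\varphi(x)\}\{h(x+y)-h(x)\}\,dx\,dy.$$
Now use $\|h(\cdot+y)-h\|_1\le|y|\,\mathrm{TV}(h)$. ∎

### A.2 PROOFS FOR SECTION 3

**Proof of Theorem 1.** Since $W\perp\!\!\!\perp(Z,A)\mid(U,X)$, Bayes' rule gives
$$\mathbb E\left[\frac{f(t\mid U,X)}{p(A\mid U,X)}\,\Big|\,W,A,X\right]=\frac{\int f(t\mid u,X)\,dP(u\mid W,X)}{p(A\mid W,X)}=\frac{f(t\mid W,X)}{p(A\mid W,X)}.$$
Assumption 1 also gives $\mathbb E[r(t)\mid U,W,A,X]=\mathbb E[r(t)\mid U,A,X]$. By Assumptions 2 and 3, this conditional mean equals $f(t\mid U,X)/p(A\mid U,X)$. Since $\mathbb E[Y\mid A,Z,Z^*,S,U]=m(A,S,U)$, we obtain
$$\mathbb E[Yr(t)\mid A,S,U]=\frac{m(A,S,U)\,f(t\mid U,X)}{p(A\mid U,X)}. \tag{7}$$
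Almost surely, (7) holds for all rational $t$, and hence for all $t$ by continuity. We may therefore substitute a function of $(A,S)$ for $t$.

Define $Q(a,s,t)=\mathbb E[m(a,S,U)f(t\mid U,X)\mid S=s]$. Assumption 1 gives
$$V(d)=\mathbb E\int_0^1Q(d(S,t),S,t)\,dt. \tag{8}$$
The density of $A$ given $(S,U)$ is $p(a\mid U,X)$, so (7) yields
$$\mathbb E[Y\omega_d]=\mathbb E\int_{d(S,0)}^{d(S,1)}\frac{Q(a,S,\zeta_d(a,S))}{\partial_zd(S,\zeta_d(a,S))}\,da.$$
The substitution $a=d(S,t)$ turns this into (8). The same substitution gives
$$\mathbb E\omega_d^2\le LL'^2\,\mathbb E\int_0^1\frac{dt}{\partial_zd(S,t)}\le\frac Cb.$$
Finally, (7) and Fubini's theorem give $\mathbb E[Y\omega_{d,\sigma}]=\mathbb E\int_0^1Q(d(S,t)+\sigma\xi,S,t)\,dt$. By (8), this equals $\mathbb E_\xi V(d+\sigma\xi)$. ∎

### A.3 PROOFS FOR SECTION 5

**Proof of Theorem 2.** The loss is always at most $L\epsilon$, so assume that $\epsilon<b$. We use the exchange argument familiar from incentive compatibility (Myerson, 1981).

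By (8) and continuity, for almost every $s$ and all $t$, the dose $d^*(s,t)$ maximizes $Q(\cdot,s,t)$. Fix such an $s$ and suppress it. Assumption 1(4) gives
$$|Q(a,t)-Q(a',t)-Q(a,t')+Q(a',t')|\le L^2|a-a'|\,|t-t'|.$$

Let $\epsilon/b\le t\le1-\epsilon/b$, and put $a=d^*(t)$ and $a'=d(t)$. There is a $t'$ with $d^*(t')=a'$ and $|t-t'|\le\epsilon/b$. Optimality at $t'$ gives $Q(a,t')-Q(a',t')\le0$. Hence $Q(a,t)-Q(a',t)\le L^2\epsilon^2/b$.

The remaining values of $t$ have measure at most $2\epsilon/b$, and the loss at each is at most $L^2\epsilon$. Integrating in (8) proves the claim. ∎

**Proof of Theorem 3.** Put $D_{\mathcal F}=\max_{\pi\in\mathcal F}|(\mathbb E_n-\mathbb E)Y\hat\omega_\pi|$. We first show that every family satisfies
$$\mathbb E(D_{\mathcal F}-C\tau_{\mathcal F})_+\le C\sigma n^{-1/2}, \tag{9}$$
with $C$ independent of $\lambda$. We use the elementary bound
$$\mathrm{est}_0(\epsilon)\exp(-\epsilon^{-k/\alpha})\le C\epsilon n^{-1/2},\qquad 0<\epsilon\le1. \tag{10}$$

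*Step I: smoothed families.* Every slice of every underlying rule lies in $\mathcal G_\sigma$. Therefore
$$D_{\mathcal F}\le\int_0^1\max_{e\in\mathcal G_\sigma}\Big|(\mathbb E_n-\mathbb E)\Big[\tfrac4\sigma Y\hat r(t)\,\mathbb I\{|A-e(S)|\le\sigma/8\}\Big]\Big|\,dt.$$
For each $t$, apply Lemma 3 with $B=1/\sigma$, $\varrho=\sigma$ and $H=\sigma^{-k/\alpha}$. Here $H\le n\sigma$ because $\sigma\ge\sigma_-$, and $v=\mathrm{est}_0(\sigma)$. Jensen's inequality and (10) give (9).

*Step II: unsmoothed families.* Here $\sigma=\sigma_\beta$, so that $\sigma=\beta\sigma^{1/\alpha}\le\beta$. Lemma 2(b), applied to $\partial_zd$ with $\gamma=\alpha-1$, shows that $\partial_zd(s,\cdot)$ is $C\beta^2/\sigma$-Lipschitz. Consequently,
$$t\mapsto\hat r(t)/\partial_zd(s,t)\quad\text{is }C/\sigma\text{-Lipschitz}. \tag{11}$$

Let $d,e\in\mathcal F$ satisfy $\|d-e\|_\infty\le\epsilon\le\sigma$. Then $|\zeta_d-\zeta_e|\le\epsilon/\beta$. Indeed, if $\zeta_d<\zeta_e$, then $d(\zeta_d)\ge a\ge e(\zeta_e)$, so
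$$\beta(\zeta_e-\zeta_d)\le d(\zeta_e)-d(\zeta_d)\le\epsilon.$$
Lemma 2(b) also gives $\|\partial_zd-\partial_ze\|_\infty\le C\epsilon^{1-1/\alpha}$. Together with (11), these bounds yield
$$|\hat\omega_d-\hat\omega_e|\le\frac{C\epsilon}{\beta\sigma}+\frac{C\epsilon^{1-1/\alpha}}{\beta^2}\le\frac{C\epsilon^{1-1/\alpha}}{\beta^2}. \tag{12}$$
Moreover, $|\hat\omega_d|\le C/\beta=C\sigma^{1-1/\alpha}/\beta^2$ and $\mathbb P(\hat\omega_d\ne0)\le2L^2\beta$.

Let $\delta_j=2^{-j}\sigma$, and stop at the first $j$ for which $\delta_j<\epsilon_\beta$. Take a $\delta_j$-net of $\mathcal F$ at each level. The last net is $\mathcal F$ itself. Link each net point to a nearest point of the preceding net. This writes $Y\hat\omega_d$ as a level-zero term plus one increment for each later level.

At level $j$, apply Lemma 3 with
$$B=\delta_j^{1-1/\alpha}/\beta^2,\qquad \varrho=\beta,\qquad H=\delta_j^{-(k+1)/\alpha}.$$
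The envelope follows from (12). The condition $H\le Cn\beta$ follows from $\delta_j\ge\epsilon_\beta/2$, Lemma 1 and $n\beta\ge1$.

By (6), $v=\mathrm{est}_\beta(\delta_j)$. These values form a geometric sequence with $O(\log n)$ terms, which is constant only when $2\alpha=k+3$. By Lemma 1, their sum is at most $C\Lambda_nR_n(\beta)$. Since $\mathrm{est}_\beta\le\mathrm{est}_0$, (10) bounds the sum of the expected overshoots by $Cn^{-1/2}\sum_j\delta_j$. This proves (9).

*Step III: selection.* Let $\Gamma=\max_{\mathcal F}(D_{\mathcal F}-\lambda\tau_{\mathcal F}/2)_+$. For large $\lambda$, summing (9) over families gives $\mathbb E\Gamma\le Cn^{-1/2}$. Every candidate satisfies
$$|\mathbb E_n[Y\hat\omega_\pi]-V(\pi)|\le\lambda\tau_{\mathcal F}+\Gamma+\Delta(\hat r).$$
Hence the maximizer $\hat\pi$ of (4) satisfies, for every $\mathcal F$ and $\pi\in\mathcal F$,
$$V(\hat\pi)\ge V(\pi)-2\lambda\tau_{\mathcal F}-2\Gamma-2\Delta(\hat r). \tag{13}$$

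If $b\ge b_n$, choose the grid point with $\beta\le b<2\beta$. Its family contains a rule within $\epsilon_\beta$ of $d^*$. By Theorem 2, that rule loses at most $C\,\mathrm{app}_\beta(\epsilon_\beta)\le CR_n(\beta)\le CR_n(b)$.

If $b<b_n$, choose the grid point with $\sigma\le\epsilon_b<2\sigma$. Its smoothed family contains a candidate that lies within $3\sigma$ of $d^*$ for every $\xi$. By Theorem 2 and Lemma 1, both its loss and its penalty are at most $CR_n(b)$. With $b=0$, this argument uses only $d^*\in\mathcal H$.

Both bounds now follow from (13), since $\mathbb EV(\hat d)=\mathbb EV(\hat\pi)$ and $R_n(b)\ge n^{-1/2}$. ∎

**Proof of Theorem 4.**

*Step I: the bridge.* Let $G$ have columns $\mathbb E[g(W)\mathbb I\{U=u\}]$, and let $\Psi(a)$ have rows $\int\psi(z)^\top p(z,a\mid u)\,dz$. Then
$$M(a)=G\Psi(a),\qquad \mu(t)=G\,\big(f(t\mid u)\big)_u.$$
Thus $M$ and $\mu$ are Lipschitz, $\mu(0)=\mu(1)=0$, and $G^{-1}=\Psi(a)M(a)^{-1}$ is bounded.

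For the function $r$ of Section 4.1,
$$p(a\mid u)\,\mathbb E[r(t)\mid U=u,A=a]=[\Psi(a)M(a)^{-1}\mu(t)]_u=f(t\mid u).$$
The first display in the proof of Theorem 1 now gives Assumption 3. If $\mathbb E[h(U)\mid W,A=a]=0$, then $G\,(p(a\mid u)h(u))_u=0$, so $h=0$. This gives Assumption 2.

*Step II: a good event.* We may assume that $n$ is large. The choice of $\eta$ makes $n\eta^3$ a positive power of $n$. It also ensures that, for $\sigma_-\le\sigma\le1$,
$$\eta\le\sigma,\qquad \eta^2/\sigma\le(n\sigma)^{-1/2}\le\mathrm{est}_0(\sigma). \tag{14}$$

Apply Lemma 4 to the entries of $g\psi^\top$ with $T=A$, and to those of $g$ with $T=Z$. Let $N$ now denote the maximum over these entries. By part (a) with large $\gamma$, the event $\mathcal E=\{N(\eta)\le\eta^2\}$ satisfies
$$\mathbb P(\mathcal E^c)\le C\eta^{-1}(n\eta^3)^{-\gamma/2}\le C/n.$$
Regret is at most one, so it suffices to work on $\mathcal E$.

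Extend $\mu$ by zero, and $M$ by its endpoint values. Each entry of $\tilde\mu$, and of $\hat M$ on $[1/8,7/8]$, has the form $K_\eta*\varphi+K_\eta*\nu$, where $\varphi$ is the Lipschitz function being estimated. On $\mathcal E$, Lemma 4(b) gives $|K_\eta*\nu|\le C\eta$ and $|K_\eta'*\nu|\le C$.

It follows that $\tilde\mu$, $\hat\mu$, $\hat M$ and $\hat M^{-1}$ have uniform error $O(\eta)$ on their respective ranges. The cutoff in $\hat\mu$ acts only on two intervals of length $\eta$, where $\tilde\mu=O(\eta)$. Hence $\hat\mu$ is $C$-Lipschitz and $\int_0^1|\hat\mu-\tilde\mu|\le C\eta^2$. In particular, $\hat r$ is $C$-admissible.

Suppose that $\|h\|_1\le C$ and $\mathrm{TV}(h)\le C/\sigma$. Applying Lemma 4(b) to $K_\eta*h$, and Lemma 4(c) to $h$, gives
$$\Big|\int(\hat M-M)h\Big|,\quad\Big|\int(\hat\mu-\mu)h\Big|\ \le\ C\,\frac{N(\sigma)+\eta^2}{\sigma}, \tag{15}$$
for $h$ supported in $[1/8,7/8]$ and in $[0,1]$, respectively.

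*Step III: the bias.* For a candidate $\pi$ with underlying rule $d$, let $a_t$ be its dose at $(W,t)$, including the shift $\sigma\xi$ if it is smoothed. Condition on $(W,U)$, integrate out $Z$, and change variables as in Theorem 1. This gives
$$\mathbb E[Y\hat\omega_\pi]-V(\pi)=\mathbb E\int_0^1m(a_t,W,U)\Big[G^{-1}\big\{M(a_t)\hat M(a_t)^{-1}\hat\mu(t)-\mu(t)\big\}\Big]_U\,dt.$$
The expression in braces equals
$$(\hat\mu-\mu)(t)-(\hat M-M)(a_t)\,M(a_t)^{-1}\mu(t)+O(\eta^2).$$
We bound the two linear terms for each fixed $(W,U)=(w,u)$.

The first term is integrated against $t\mapsto m(a_t,w,u)$. For an unsmoothed candidate this function is bounded and Lipschitz, so (15) applies. For a smoothed candidate and fixed $\xi$, it is within $L\sigma$ of such a function. The extra error is at most $C\sigma\eta\le C\sigma^2\le C\,\mathrm{est}_0(\sigma)$, because $\sigma\le\sigma_+$.

In the second term, integrate over the dose instead of $t$. Then $\hat M-M$ is integrated against $h(a)=m(a,w,u)M(a)^{-1}v(a)$, where
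$$v(a)=\frac{\mu(\zeta_d(a,w))}{\partial_zd(w,\zeta_d(a,w))}\qquad\text{or}\qquad v(a)=\frac4\sigma\int_0^1\mu(t)\,\mathbb I\{|a-d(w,t)|\le\sigma/8\}\,dt.$$
In both cases, $\|v\|_1\le C$ and $\mathrm{TV}(v)\le C/\sigma$. In the first case, the variation bound follows from (11) with $\mu$ in place of $\hat r$, since $\zeta_d$ is monotone in $a$. Multiplication by a bounded Lipschitz function preserves both bounds, so (15) applies again.

By (14), the bias is therefore at most $C\{N(\sigma)/\sigma+\mathrm{est}_0(\sigma)\}$, uniformly over the family. Since $\tau_{\mathcal F}\ge\mathrm{est}_0(\sigma)$, for large $\lambda$ we get
$$\Delta(\hat r)\,\mathbb I_{\mathcal E}\le C\sum_{\mathcal F}\big(N(\sigma)/\sigma-\mathrm{est}_0(\sigma)\big)_+.$$
Use $(x-y)_+\le x^\gamma/y^{\gamma-1}$ and Lemma 4(a). For large $\gamma$, each summand has mean at most
$$C\,\mathrm{est}_0(\sigma)\,\sigma^{\gamma k/(2\alpha)-1}\le C\sigma n^{-1/2}.$$
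Hence $\mathbb E[\Delta(\hat r)\mathbb I_{\mathcal E}]\le Cn^{-1/2}$. Apply Theorem 3 conditionally on the second sample. ∎

**Proof of Theorem 5.** We use Assouad's method (Tsybakov, 2009). It suffices to prove the lower bound $c\min\{\mathrm{app}_b(\epsilon),\mathrm{est}_b(\epsilon)\}$ when $\epsilon=\ell^\alpha$ and $1/\ell\ge5$ is an integer. Every $\epsilon\in(0,1]$ is within a bounded factor of such a value. Put
$$\rho=\epsilon\vee b\ell,\qquad B=\epsilon\vee b\le1/24.$$

*Step I: the rules.* Choose a smooth $\chi$ supported in $(-4,4)$, with $\chi=1$ on $[0,2]$ and $\int\chi=0$. Choose a smooth $\Upsilon$ supported in $(0,1)^k$, with $\Upsilon=1$ on $[1/4,3/4]^k$. For signs $\theta_{ji}$, indexed by integers $0\le j\le b/(4\rho)$ and $i\in\{0,\dots,1/\ell-1\}^k$, define
$$T_\theta(y,w)=y+c_1\epsilon\sum_{j,i}\theta_{ji}\,\chi(y/\rho-8j)\,\Upsilon(w/\ell-i),\qquad d_\theta(w,z)=\tfrac12+T_\theta(2bz,w).$$

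For small $c_1$, we have $\partial_yT_\theta\in[1/2,3/2]$ and $|T_\theta(2bz,w)|\le3B$. The map $T_\theta(\cdot,w)$ sends each cell $I_j=\rho[8j-4,8j+4]\subset[-6B,6B]$ onto itself and is the identity elsewhere.

Since $b/\rho\le1/\ell$, the derivatives of order $l\le\lceil\alpha\rceil$ of $d_\theta-1/2-2bz$ are at most $Cc_1\ell^{\alpha-l}$. Its $C^\alpha$ norm is therefore at most $Cc_1$. Also $\partial_zd_\theta\in[b,3b]$, so $d_\theta\in\mathcal H_b$.

*Step II: the laws.* For $\kappa\le1/32$, define
$$\Phi_\theta(a,w,z)=\frac\kappa B\int_{-6B}^{6B}\mathbb I\{y\le a-\tfrac12\}\,\{2bz-T_\theta^{-1}(y,w)\}\,dy.$$
This function is affine in $z$, $8\kappa$-Lipschitz in $a$, and bounded by $4\kappa$. The factor $2bz-T_\theta^{-1}(y,w)$ vanishes at $y=T_\theta(2bz,w)$ and has slope at most $-2/3$. Hence
$$\Phi_\theta(d_\theta(w,z),w,z)-\Phi_\theta(a,w,z)\ge\frac{\kappa}{3B}\min\{|a-d_\theta(w,z)|,B\}^2. \tag{16}$$

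Let $U$ be uniform on $\{0,1\}$. Given $U$, let $A,W,Z$ be independent, with $A$ uniform and
$$p(w\mid u)=1+(2u-1)(w_1-\tfrac12),\qquad f(z\mid1)=2zf(z),\qquad f(z\mid0)=2(1-z)f(z),$$
where $f(z)=6z(1-z)$. Let $Y(a)$ indicate that an independent uniform variable falls below
$$m_\theta(a,w,u)=\tfrac12+\Phi_\theta(a,w,u)/p(w\mid u)\in[\tfrac14,\tfrac34].$$
Assumption 1 holds. So does Assumption 4 with $g=(1,w_1)^\top$ and $\psi=(1,z)^\top$, because $M$ is constant with determinant $1/120$.

Since $\Phi_\theta$ is affine in its last argument,
$$V(d)=\tfrac12+\iint f(z)\,\Phi_\theta(d(w,z),w,z)\,dw\,dz.$$
By (16), the optimal rule is $d_\theta$.

*Step III: testing.* Let $\theta$ and $\theta'$ differ only at $(j,i)$. Since $T_\theta(\cdot,w)$ is an increasing bijection of $I_j$,
$$\int_{I_j}(T_\theta^{-1}-y)\,dy=-\int_{I_j}(T_\theta-y)\,dy=0,$$
and the same holds for $\theta'$. Thus $m_\theta-m_{\theta'}$ vanishes unless $a-1/2\in I_j$ and $w$ lies in the $i$th cube. On that set it is at most $C\kappa\epsilon\rho/B$ in absolute value.

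The Kullback–Leibler divergence between the two samples, with $U$ included, is therefore at most
$$Cn(\kappa\epsilon\rho/B)^2\rho\,\ell^k=C\kappa^2\,\mathrm{app}_b(\epsilon)^2/\mathrm{est}_b(\epsilon)^2.$$
Choose $\kappa=c_2\min\{1,\mathrm{est}_b(\epsilon)/\mathrm{app}_b(\epsilon)\}$, with $c_2$ small enough that this is at most $1/2$. By Pinsker's inequality, under a uniform prior on $\theta$ every test of $\theta_{ji}$ errs with probability at least $1/4$.

Consider points with $2bz/\rho\in[8j,8j+2]$ and $w/\ell-i\in[1/4,3/4]^k$. At such a point, $d_\theta=1/2+2bz+c_1\epsilon\theta_{ji}$, so the sign of $\hat d-1/2-2bz$ is a test of $\theta_{ji}$. By (16), an error costs at least $\kappa c_1^2\epsilon^2/(3B)$.

The eligible $w$ have volume $2^{-k}$. The eligible $z$ have Lebesgue measure at least $1/4$, and hence $f$-measure at least $2\int_0^{1/8}f>0$. The Bayes regret is therefore at least
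$$c\,\kappa\epsilon^2/B=c\,c_2\min\{\mathrm{app}_b(\epsilon),\mathrm{est}_b(\epsilon)\}.\qquad∎$$

**Proof of Proposition 1.** Use the preceding construction with slope zero, the $k+1$ covariates $w=(s,z)$, and $\epsilon\asymp n^{-\alpha/(3\alpha+k+1)}$. Then $\Phi_\theta$ does not depend on its last argument. Give the binary outcome the mean
$$\tfrac12+\Phi_\theta\big(a-2bz,(s,z),0\big).$$
The optimal rule is $1/2+2bz+T_\theta(0,(s,z))$. Its slope in $z$ is $2b+O(\epsilon^{1-1/\alpha})$, so it lies in $\mathcal H_b$ for large $n$.

Shifting the dose by $2bz$ changes neither the divergence bound nor the loss bound (16). Step III therefore gives regret at least $c\epsilon$. ∎
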